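\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath}

\def\eqdef{:=}
\def\KL{\mathrm{KL}}
\def\vol{\mathrm{vol}}
\def\tr{\mathrm{tr}}
\def\conv{\mathrm{conv}}
\def\dd{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\calC{\mathcal{C}}
\def\calM{\mathcal{M}}
\def\calX{\mathcal{X}}
\def\bbR{\mathbb{R}}
\def\inner#1#2{\langle #1,#2\rangle}
\newenvironment{proof}{\noindent Proof:}{\hfill$\square$\medskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{On $w$-mixtures with linearly dependent components:\\ The Krichevsky--Trofimov inequality on every convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of mixtures of $k$ prescribed components is a noisy image of the categorical family on $k$ letters, and inherits its inequalities.
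When the components are linearly dependent, the order $D$ of the family can be far smaller than $k$, and no alphabet of size depending only on $D$ can play this role.
We prove that the Krichevsky--Trofimov inequality for $D+1$ letters nevertheless holds, with exactly the same constant, for every mixture family of order $D$ and every sample size.
The Dirichlet$(\frac12,\ldots,\frac12)$ prior is replaced by the pluripotential equilibrium measure of the convex body of parameters.
Equality occurs only for pyramids.
The proof turns the observed sample into a convex body of higher dimension and uses the total mass of its equilibrium measure.
As consequences, the minimax regret of a mixture family never exceeds that of the categorical family of the same order by more than half a bit per dimension, and the Cover--Ordentlich bound extends to exp-concave losses on all convex bodies.
Finally, we show that for a fixed sample size the largest possible excess regret tends to zero as the order grows.
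\end{abstract}

\noindent Keywords: Mixture family; Fisher metric; Krichevsky--Trofimov mixture; equilibrium measure; inscribed ellipses; minimax regret; exp-concave losses; Bures measure.

\section{Introduction}

A finite mixture $m(x;w)=\sum_{i=0}^{k-1}w_ip_i(x)$ whose components are prescribed, so that only the weights vary, is called a {\em $w$-mixture} by Nielsen and Nock~\cite{NN}.
They describe the dually flat geometry of these mixtures when the components are linearly independent.
They also compare them with the categorical distributions on $k$ letters: for every $f$-divergence,
\begin{equation}\label{eq:NN}
I_f(m(x;w):m(x;w'))\leq I_f(w:w').
\end{equation}
Under linear independence, the family has dimension $k-1$, so the right-hand side refers to a categorical family of the {\em same} dimension.
Without it, the weights are redundant, and the identifiable parameter ranges over a projection of the simplex, which may be any polytope.
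We allow any {\em convex body}, that is, any compact convex set $K$ with nonempty interior $K^\circ$.

\begin{definition}[Mixture family of order $D$]
A (closed) {\em mixture family of order $D\geq1$} on a $\sigma$-finite measure space $(\calX,\mu)$ is a set of probability densities
$$
\calM=\Big\{m(x;\eta)=c(x)+\sum_{i=1}^D\eta_if_i(x)\ :\ \eta\in K\Big\},
$$
where $K\subset\bbR^D$ is a convex body and $f_1,\ldots,f_D$ are linearly independent in $L^1(\mu)$.
\end{definition}

After a null set is discarded, $m(x;\cdot)$ is a nonnegative affine function on $K$ for every $x$.
We write $\Delta_D$ for the probability simplex on $D+1$ letters, and also for the categorical family that it parameterizes.
Other bodies arise in several ways:

\begin{itemize}
\item Kernel density estimators on the circle, with $k$ prescribed locations and a trigonometric polynomial of degree $d$ as kernel, have order at most $2d$ however large $k$ is.

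\item If negative weights are allowed as long as the density stays nonnegative, then $K$ is an intersection of one half-space per sample point. Local mixture models~\cite{AM} use such domains.

\item The outcome distributions of a fixed measurement on a $d$-level quantum system form an affine image of the body of density matrices.
\end{itemize}

It is thus natural to ask: {\em Which exact inequalities of the categorical family on $D+1$ letters hold for all mixture families of order $D$?}

The comparison~(\ref{eq:NN}) does not survive, even for $D=2$.
Let $K$ be a regular $k$-gon of inradius $1$ centered at the origin, with outer unit normals $\nu_1,\ldots,\nu_k$, and let $m(x;\eta)=(1-\inner{\nu_x}{\eta})/k$ for $x\in\{1,\ldots,k\}$.
The components $p_i$ correspond to the vertices.
Each vanishes on its own pair of letters, so the Kullback--Leibler divergence $\KL(p_i:p_j)$ is infinite for $i\neq j$.
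Categorical distributions $q_i$ with $\KL(p_i:p_j)\leq\KL(q_i:q_j)$ must therefore have distinct supports, which requires at least $\log_2k$ letters.

We show that the basic inequality of universal prediction does survive.
For $s\geq0$, let
$$
\kappa_D(s)\eqdef\frac{\Gamma(\frac12)\,\Gamma(s+\frac{D+1}2)}{\Gamma(\frac{D+1}2)\,\Gamma(s+\frac12)},
\qquad\mbox{so that}\qquad
\kappa_D(n)=\prod_{j=0}^{n-1}\Big(1+\frac D{2j+1}\Big)\quad\mbox{for integers }n.
$$
We prove that every convex body $K\subset\bbR^D$ carries a probability measure $\lambda_K$, depending on $K$ alone, such that
\begin{equation}\label{eq:main}
\max_{\eta\in K}\prod_{j=1}^n m(x_j;\eta)\ \leq\ \kappa_D(n)\int_K\prod_{j=1}^n m(x_j;\eta)\,\dd\lambda_K(\eta)
\end{equation}
for every mixture family on $K$, every $n$, and all $x_1,\ldots,x_n$.
For the simplex, $\lambda_K$ is the Dirichlet$(\frac12,\ldots,\frac12)$ prior of Krichevsky and Trofimov (KT)~\cite{KT}, and~(\ref{eq:main}) is the sharp KT inequality in the form used by Cover and Ordentlich~\cite{CO}.
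The usual proof expands the product into monomials with nonnegative coefficients, which is not available on other bodies.
In general, $\lambda_K$ is the equilibrium measure of pluripotential theory~\cite{BT,Baran,BLMR}.

Table~\ref{tab:bounds} compares~(\ref{eq:main}) with the finite-sample bounds given by known priors.
Those bounds either depend on $k$ or have twice the coefficient of $\log n$.
The explicit estimate in the last row follows from the convexity of $s\mapsto\log(1+\frac D{2s})$:
\begin{equation}\label{eq:explicit}
\log\kappa_D(n)\leq\int_0^n\log\Big(1+\frac D{2s}\Big)\dd s\leq\frac D2\Big(1+\log\Big(1+\frac{2n}D\Big)\Big).
\end{equation}
In related work, Takeuchi and Barron~\cite{TB} obtain the minimax regret of a fixed mixture family on the simplex as $n\to\infty$, extending Xie and Barron~\cite{XB}.
Compton et al.~\cite{CLMQZ} give estimation rates for $w$-mixtures in terms of the number of components.
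Dai and Prymak~\cite{DP} control the maxima of polynomials uniformly over convex bodies, with unspecified constants depending on $D$.

\begin{table}
\centering
\begin{tabular}{|l|l|}\hline
Prior & Regret bound after $n$ observations\\ \hline\hline
Dirichlet$(\frac12,\ldots,\frac12)$ on the $k$ weights~\cite{CO} & $\log\kappa_{k-1}(n)$\\
The same, averaged over all sets of $D+1$ components & $\log\kappa_D(n)+\log\binom k{D+1}$\\
Uniform on $K$~\cite{HAK} & $D(1+\log(n+1))$\\ \hline
Equilibrium measure of $K$ (Theorem~\ref{thm:KT}) & $\log\kappa_D(n)\leq\frac D2(1+\log(1+\frac{2n}D))$\\ \hline
\end{tabular}
\caption{Regret bounds for a mixture family of order $D$ with $k$ components. The second row follows from the first by Carath\'eodory's theorem.\label{tab:bounds}}
\end{table}

The prior $\lambda_K$ is described in \S\ref{sec:prior}.
In \S\ref{sec:KT} we prove~(\ref{eq:main}), find its equality cases, and apply it to sequential prediction.
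In \S\ref{sec:minimax} we compare the minimax regret of a mixture family with that of the categorical family.
Appendix~\ref{sec:bures} treats density matrices.

\section{The equilibrium prior of a convex body}\label{sec:prior}

\subsection{A norm dominating all Fisher metrics}

We place $K$ in the hyperplane $\{e=1\}$ of $\bbR^{D+1}$, where $e$ is the additional coordinate.
Let $\calC\eqdef\{s\eta:s\geq0,\ \eta\in K\}$ be the cone of unnormalized parameters.
Affine functions on $K$ extend uniquely to linear functions on $\bbR^{D+1}$, and the nonnegative ones form the dual cone $\calC^*$.
A nonzero $\ell\in\calC^*$ is positive on $K^\circ$.
Tangent vectors of $K$ are the vectors $v$ with $e(v)=0$.

\begin{definition}[Ellipse norm]
Let $\eta\in K^\circ$ and let $v$ be a tangent vector.
A vector $z\in\bbR^{D+1}$ is {\em admissible} for $(\eta,v)$ if $\eta+2\tau v+\tau^2z\in\calC$ for all $\tau\in\bbR$.
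We set
$$
\|v\|_{K,\eta}^2\eqdef\min\{e(z)\ :\ z\mbox{ is admissible for }(\eta,v)\}.
$$
\end{definition}

By testing against $\calC^*$, we see that $z$ is admissible if and only if
\begin{equation}\label{eq:adm}
\ell(z)\geq\frac{\ell(v)^2}{\ell(\eta)}\qquad\mbox{for all }\ell\in\calC^*\setminus\{0\}.
\end{equation}
The admissible vectors form a closed subset of $\calC$ containing the large multiples of $\eta$, so the minimum exists.

This is the norm of Sarantopoulos' inscribed ellipse method~\cite{Sar}, written in homogeneous coordinates.
Indeed, for $v\neq0$ an admissible vector has the form $z=b^{-2}\zeta$ with $b>0$ and $\zeta\in K$.
Substitute $\tau=b\tan(\theta/2)$ and divide by $1+\tau^2/b^2$.
With $a=(\eta-\zeta)/2$, admissibility becomes
\begin{equation}\label{eq:ellipse}
(\eta-a)+a\cos\theta+bv\sin\theta\in K\qquad\mbox{for all }\theta.
\end{equation}
Hence $1/\|v\|_{K,\eta}$ is the largest $b$ for which~(\ref{eq:ellipse}) holds with some $a$.

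The norm has a statistical meaning.
For any mixture family on $K$, apply~(\ref{eq:adm}) to $\ell=m(x;\cdot)$ and integrate in $x$.
Since $\int m(x;z)\dd\mu(x)=e(z)$, we get
$$
\int_\calX\frac{\big(\sum_iv_if_i(x)\big)^2}{m(x;\eta)}\,\dd\mu(x)\leq\|v\|_{K,\eta}^2 .
$$
The left-hand side is the Fisher metric of the family.
For the categorical family the two sides agree, because $z_i=v_i^2/w_i$ is admissible at $w\in\Delta_D^\circ$.

\subsection{The total mass identity}

For a norm $F$ on $\bbR^m$ with dual norm $F^*$, define
$$
\gamma(F)\eqdef\int_{\bbR^m}\exp(-F^*(\xi)^2)\,\dd\xi=\Gamma\Big(1+\frac m2\Big)\,\vol\{\xi:F^*(\xi)\leq1\}.
$$
We use four elementary properties.

\begin{enumerate}
\item[(a)] If $F_1\leq F_2$, then $\gamma(F_1)\leq\gamma(F_2)$, with equality only if $F_1=F_2$. Indeed, the dual balls are nested convex bodies.
\item[(b)] If $J$ is linear and invertible, then $\gamma(F\circ J)=|\det J|\,\gamma(F)$.
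\item[(c)] If $F(v,u)^2=F_1(v)^2+F_2(u)^2$, then $\gamma(F)=\gamma(F_1)\gamma(F_2)$, because the dual norms satisfy the same relation.
\item[(d)] The maximum norm on $\bbR^m$ has $\gamma=\Gamma(1+\frac m2)\,2^m/m!=\sqrt\pi/\Gamma(\frac{m+1}2)$.
\end{enumerate}

The only external input to the proof of~(\ref{eq:main}) is the following theorem.

\begin{fact}[Burns, Levenberg, Ma'u and R\'ev\'esz~\cite{BLMR}]\label{fact:mass}
Let $K\subset\bbR^D$ be any convex body, in any dimension $D\geq1$.
Then $\|\cdot\|_{K,\eta}$ is a norm depending continuously on $\eta\in K^\circ$, and
$$
\int_{K^\circ}D!\;\vol\big\{\xi\in\bbR^D:\inner{\xi}{v}\leq\|v\|_{K,\eta}\mbox{ for all }v\big\}\,\dd\eta=(2\pi)^D .
$$
\end{fact}

This combines Proposition~3.3 and Theorems~1.1 and~4.1 of~\cite{BLMR}.
They show that the integrand is the density of the complex Monge--Amp\`ere measure of the Siciak--Zaharjuta extremal function of $K$.
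That measure has total mass $(2\pi)^D$ and does not charge $\partial K$.
The formula for symmetric bodies is due to Bedford and Taylor~\cite{BT}; see also Baran~\cite{Baran}.

\begin{definition}[Equilibrium prior]
The {\em equilibrium prior} of $K$ is the measure on $K^\circ$ given by
$$
\dd\lambda_K(\eta)\eqdef A_D\,\gamma(\|\cdot\|_{K,\eta})\,\dd\eta,\qquad
A_D\eqdef\frac{D!}{(2\pi)^D\,\Gamma(1+\frac D2)}=\frac{\Gamma(\frac{D+1}2)}{\pi^{D+1/2}}.
$$
\end{definition}

By Fact~\ref{fact:mass}, $\lambda_K$ is a probability measure.
By (b), it can be computed in any smooth coordinates by applying $\gamma$ to the norm expressed in those coordinates.
On the simplex it is the normalized Fisher volume, that is, the Dirichlet$(\frac12,\ldots,\frac12)$ distribution.

\subsection{Pyramids}

We call $K$ a {\em pyramid with apex $\eta_0$ and height function $\ell\in\calC^*$} if $\ell(\eta_0)=1$ and $K=\conv(\{\eta_0\}\cup K_0)$, where $K_0\eqdef K\cap\{\ell=0\}$.

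\begin{lemma}[Law of the height]\label{lem:pyramid}
If $K\subset\bbR^D$ is a pyramid with height function $\ell$, then $\ell$ has the Beta$(\frac12,\frac D2)$ distribution under $\lambda_K$.
\end{lemma}

\begin{proof}
The case $D=1$ is that of $\Delta_1$, so let $D\geq2$.
Use the coordinates $\eta=t\eta_0+(1-t)\zeta$, with $0<t<1$ and $\zeta$ in the relative interior of $K_0$.
A tangent vector $(\dot t,\dot\zeta)$ corresponds to $v=\dot t\eta_0-\dot t\zeta+(1-t)\dot\zeta$.
The cone $\calC$ is the direct sum of $\bbR_+\eta_0$ and the cone over $K_0$.
Applying~(\ref{eq:adm}) to each summand, we find that the admissible vectors are exactly
$$
z=\beta\eta_0+\frac{\dot t^2}{1-t}\,\zeta-2\dot t\,\dot\zeta+(1-t)z_0,
$$
where $\beta\geq\dot t^2/t$ and $z_0$ is admissible for $(\zeta,\dot\zeta)$ in $K_0$.
Therefore
$$
\|v\|_{K,\eta}^2=\frac{\dot t^2}{t(1-t)}+(1-t)\|\dot\zeta\|_{K_0,\zeta}^2 .
$$
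By (b) and (c), $\lambda_K$ is proportional to $t^{-1/2}(1-t)^{D/2-1}\,\dd t\,\dd\lambda_{K_0}(\zeta)$, and $\ell(\eta)=t$.
\end{proof}

\section{The Krichevsky--Trofimov inequality on convex bodies}\label{sec:KT}

\subsection{Lifting a sample to a convex body}

Fix nonzero functions $\ell_1,\ldots,\ell_N\in\calC^*$.
We attach to them the convex body
$$
\hat K\eqdef\{(\eta,y)\in K\times\bbR^N\ :\ |y_j|\leq\ell_j(\eta)\mbox{ for all }j\}
$$
of dimension $D+N$.
Its cone is $\hat\calC=\{(z,y):z\in\calC,\ |y_j|\leq\ell_j(z)\mbox{ for all }j\}$.
Writing an integral as the volume of a body of higher dimension is a classical device in convex geometry.
We apply it to the equilibrium measure, whose total mass is known in advance.

The map
$$
\Psi(\eta,\phi)\eqdef\big(\eta,\ \ell_1(\eta)\cos\phi_1,\ldots,\ell_N(\eta)\cos\phi_N\big)
$$
is a diffeomorphism from $K^\circ\times(0,\pi)^N$ onto $\hat K^\circ$.
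Its differential sends $(v,u)$ to
\begin{equation}\label{eq:dPsi}
\dd\Psi(v,u)=\Big(v,\ \big(\ell_j(v)\cos\phi_j-\ell_j(\eta)u_j\sin\phi_j\big)_{j\leq N}\Big).
\end{equation}
Let $F_{\eta,\phi}(v,u)\eqdef\|\dd\Psi(v,u)\|_{\hat K,\Psi(\eta,\phi)}$ be the ellipse norm of $\hat K$ in these coordinates.

\begin{lemma}[Lifting of ellipses]\label{lem:lift}
Suppose that $z$ is admissible for $(\eta,v)$ and that
$$
\ell_j(z)\geq\frac{\ell_j(v)^2}{\ell_j(\eta)}+\ell_j(\eta)u_j^2\qquad\mbox{for }j=1,\ldots,N.
$$
Then $F_{\eta,\phi}(v,u)^2\leq e(z)$ for every $\phi$.
\end{lemma}

\begin{proof}
Consider the complex numbers $\omega_j\eqdef\ell_j(v)/\ell_j(\eta)+\ii u_j$ and the real polynomials of degree at most two
$$
Z(\tau)\eqdef\eta+2\tau v+\tau^2z,\qquad
y_j(\tau)\eqdef\ell_j(\eta)\,\mathrm{Re}\big[\exp(\ii\phi_j)\,(1+\tau\omega_j)^2\big].
$$
The hypothesis says that $\ell_j(z)\geq\ell_j(\eta)|\omega_j|^2$.
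Hence, for real $\tau$,
$$
|y_j(\tau)|\leq\ell_j(\eta)|1+\tau\omega_j|^2=\ell_j(\eta)+2\tau\ell_j(v)+\tau^2\ell_j(\eta)|\omega_j|^2\leq\ell_j(Z(\tau)).
$$
Since $Z(\tau)\in\calC$, the curve $(Z(\tau),y(\tau))$ stays in $\hat\calC$.
Its constant coefficient is $\Psi(\eta,\phi)$.
Its coefficient of $\tau$ is twice the vector~(\ref{eq:dPsi}).
Its coefficient of $\tau^2$ is therefore admissible in $\hat K$, and the $e$-coordinate of that coefficient is $e(z)$.
\end{proof}

\subsection{The inequality}

\begin{theorem}[KT inequality on a convex body]\label{thm:KT}
Let $K\subset\bbR^D$ be a convex body, let $\ell_1,\ldots,\ell_N$ be affine functions that are nonnegative on $K$, and let $\eta_0\in K$.
Then
\begin{equation}\label{eq:KT}
\prod_{j=1}^N\sqrt{\ell_j(\eta_0)}\ \leq\ \kappa_D\Big(\frac N2\Big)\int_K\prod_{j=1}^N\sqrt{\ell_j(\eta)}\;\dd\lambda_K(\eta).
\end{equation}
\end{theorem}

\begin{proof}
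If some $\ell_j(\eta_0)$ vanishes there is nothing to prove.
Otherwise, rescale so that $\ell_j(\eta_0)=1$ for all $j$.

Given $\eta\in K^\circ$ and $(v,u)$, let $z$ be admissible for $(\eta,v)$ with $e(z)=\|v\|_{K,\eta}^2$, and let $\beta\eqdef\max_j\ell_j(\eta)u_j^2$.
By~(\ref{eq:adm}), the vector $z+\beta\eta_0$ satisfies the hypotheses of Lemma~\ref{lem:lift}.
Thus
\begin{equation}\label{eq:normbound}
F_{\eta,\phi}(v,u)^2\leq\|v\|_{K,\eta}^2+\max_{j\leq N}\ell_j(\eta)u_j^2 .
\end{equation}
Properties (a)--(d) turn this into
\begin{equation}\label{eq:gammabound}
\gamma(F_{\eta,\phi})\leq\gamma(\|\cdot\|_{K,\eta})\,\frac{\sqrt\pi}{\Gamma(\frac{N+1}2)}\prod_{j=1}^N\sqrt{\ell_j(\eta)} .
\end{equation}
We now apply Fact~\ref{fact:mass} to $\hat K$:
\begin{eqnarray*}
1=\lambda_{\hat K}(\hat K^\circ)&=&A_{D+N}\int_{K^\circ}\int_{(0,\pi)^N}\gamma(F_{\eta,\phi})\,\dd\phi\,\dd\eta\\
&\leq&\frac{\pi^NA_{D+N}}{A_D}\,\frac{\sqrt\pi}{\Gamma(\frac{N+1}2)}\int_K\prod_{j=1}^N\sqrt{\ell_j}\;\dd\lambda_K .
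\end{eqnarray*}
Since $\pi^NA_{D+N}/A_D=\Gamma(\frac{D+N+1}2)/\Gamma(\frac{D+1}2)$, the factor in front of the last integral is $\kappa_D(N/2)$.
\end{proof}

Taking $N=2n$ and listing each of $n$ functions twice, we obtain
\begin{equation}\label{eq:KTn}
\max_{\eta\in K}\prod_{j=1}^n\ell_j(\eta)\leq\kappa_D(n)\int_K\prod_{j=1}^n\ell_j\;\dd\lambda_K\qquad\mbox{for all }\ell_1,\ldots,\ell_n\in\calC^*.
\end{equation}
The choice $\ell_j=m(x_j;\cdot)$ gives~(\ref{eq:main}).

\subsection{Equality cases}

\begin{theorem}[Pyramids are the extremal bodies]\label{thm:equality}
Let $N\geq1$ and $\ell_j(\eta_0)=1$ for all $j$.
Equality holds in~(\ref{eq:KT}) if and only if $K$ is a pyramid with apex $\eta_0$ and height function $\ell_1=\cdots=\ell_N$.
\end{theorem}

\begin{proof}
The moment of order $N/2$ of the Beta$(\frac12,\frac D2)$ distribution is $1/\kappa_D(N/2)$, so Lemma~\ref{lem:pyramid} gives equality for pyramids.

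Conversely, suppose that equality holds.
Both sides of~(\ref{eq:gammabound}) are continuous, so they agree at every $(\eta,\phi)$.
By (a), (\ref{eq:normbound}) is then an identity.
Fix $j$, write $\ell=\ell_j$, and let $z$ be any admissible vector for $(\eta,v)$.
Choose $u$ with $\ell(\eta)u_j^2=\ell(z)-\ell(v)^2/\ell(\eta)$ and with all other coordinates zero.
Lemma~\ref{lem:lift} and the identity~(\ref{eq:normbound}) give
\begin{equation}\label{eq:rigid}
\|v\|_{K,\eta}^2\leq e(z)-\ell(z)+\frac{\ell(v)^2}{\ell(\eta)}.
\end{equation}

Take a ray from $\eta_0$ through a point of $K^\circ\setminus\{\eta_0\}$, and let $\zeta\in\partial K$ be the point where it leaves $K$.
Put $v=\eta_0-\zeta$ and $\eta_t=t\eta_0+(1-t)\zeta\in K^\circ$ for $0<t<1$.
The vector $z=\eta_0/t+\zeta/(1-t)$ is admissible for $(\eta_t,v)$, because
$$
\eta_t+2\tau v+\tau^2z=\frac{(t+\tau)^2}t\,\eta_0+\frac{(1-t-\tau)^2}{1-t}\,\zeta .
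$$
With $b\eqdef\ell(\zeta)\geq0$, inequality~(\ref{eq:rigid}) reads
$$
\|v\|_{K,\eta_t}^2\leq\frac{1-b}{1-t}+\frac{(1-b)^2}{t+(1-t)b}.
$$
If $b>0$, this stays bounded as $t\to0$.
On the other hand, a supporting hyperplane at $\zeta$ provides a nonzero $\ell_0\in\calC^*$ with $\ell_0(\zeta)=0$ and $\ell_0\leq e$ on $\calC$.
We have $t\ell_0(\eta_0)=\ell_0(\eta_t)>0$, and~(\ref{eq:adm}) gives $\|v\|_{K,\eta_t}^2\geq\ell_0(\eta_0)/t\to\infty$.
Hence $b=0$.

Thus every interior point lies on a segment from $\eta_0$ to $K\cap\{\ell=0\}$.
Taking closures, $K$ is a pyramid with apex $\eta_0$ and height function $\ell$.
Finally, $\ell_j(\eta_t)=t$ along every such ray, whatever $j$ is, so the functions $\ell_j$ coincide.
\end{proof}

\subsection{Application: Sequential prediction by KL-averaging}

The {\em regret} of a probability density $Q$ on $\calX^n$ with respect to $\calM$ is
$$
\sup_{x_1,\ldots,x_n}\ \log\frac{\max_{\eta\in K}\prod_jm(x_j;\eta)}{Q(x_1,\ldots,x_n)},
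$$
where sequences with zero numerator are ignored.
Let $Q$ be the Bayes mixture under $\lambda_K$.
Its conditional density for $x_t$ given the past is $m(\cdot;\bar\eta_t)$, where $\bar\eta_t$ is the posterior mean.
This is the KL-averaging aggregation of~\cite{NN}, weighted by the posterior.
In particular, the prediction belongs to $\calM$ and does not depend on $n$.
By~(\ref{eq:main}):

\begin{corollary}[Regret of the equilibrium mixture]\label{cor:regret}
For every mixture family of order $D$, the predictions $m(\cdot;\bar\eta_t)$ have regret at most $\log\kappa_D(n)$, simultaneously for all $n$.
\end{corollary}

The functions in~(\ref{eq:KTn}) need not come from a single family.
The usual linearization of the losses therefore gives the bound of Cover and Ordentlich~\cite{CO} for all exp-concave losses, on every domain.

\begin{corollary}[Exp-concave losses]\label{cor:expconcave}
Let $K\subset\bbR^D$ be a convex body and $\alpha>0$.
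In round $t$, a learner chooses $\bar\eta_t\in K^\circ$ and then sees a loss $L_t:K\to\bbR\cup\{+\infty\}$, finite on $K^\circ$, with $\exp(-\alpha L_t)$ concave.
There is a strategy such that, for all $n$ and all losses,
$$
\sum_{t=1}^nL_t(\bar\eta_t)-\inf_{\eta\in K}\sum_{t=1}^nL_t(\eta)\ \leq\ \frac{\log\kappa_D(n)}\alpha\ \leq\ \frac D{2\alpha}\Big(1+\log\Big(1+\frac{2n}D\Big)\Big).
$$
\end{corollary}

\begin{proof}
Let $\bar\eta_t$ be the barycenter of the probability measure proportional to $\prod_{s<t}\ell_s\,\dd\lambda_K$.
It lies in $K^\circ$.
After seeing $L_t$, choose an affine function $\ell_t\geq\exp(-\alpha L_t)$ on $K$ with equality at $\bar\eta_t$.
Then
$\ell_t(\bar\eta_t)=\int\prod_{s\leq t}\ell_s\,\dd\lambda_K\big/\int\prod_{s<t}\ell_s\,\dd\lambda_K$.
By telescoping and~(\ref{eq:KTn}), for every $\eta\in K$,
$$
\prod_{t\leq n}\exp(-\alpha L_t(\bar\eta_t))=\int_K\prod_{t\leq n}\ell_t\,\dd\lambda_K\geq\frac1{\kappa_D(n)}\prod_{t\leq n}\exp(-\alpha L_t(\eta)).
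$$
Take logarithms and use~(\ref{eq:explicit}).
\end{proof}

\section{Comparison with the categorical minimax regret}\label{sec:minimax}

By Shtarkov's formula~\cite{Shtarkov}, the smallest regret achievable by any density $Q$ is
$$
R_n(\calM)=\log\int_{\calX^n}\max_{\eta\in K}\prod_{j=1}^nm(x_j;\eta)\,\dd\mu^{\otimes n}(x).
$$

\subsection{Half a bit per dimension}

\begin{theorem}[Minimax regret at every sample size]\label{thm:halfbit}
For all $n,D\geq1$ and every mixture family $\calM$ of order $D$,
$$
R_n(\calM)\leq\log\kappa_D(n)\leq R_n(\Delta_D)+\frac{\min(D,n-1)}2\log2 .
$$
\end{theorem}

\begin{proof}
The first inequality is Corollary~\ref{cor:regret}.
The second is a standard computation with the KT mixture, which we include for completeness.
Write $(a)_u=\Gamma(a+u)/\Gamma(a)$ and $\psi(u)\eqdef u^u\exp(-u)/(\frac12)_u$, with $\psi(0)=1$.
By concavity of the logarithm,
$$
\frac{\psi(u+1)}{\psi(u)}=\frac{\exp\int_u^{u+1}\log s\,\dd s}{u+\frac12}\leq1,
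$$
and Stirling's formula gives $\psi(u)\to2^{-1/2}$.
A string with letter counts $u_0,\ldots,u_D$ has KT probability $Q=\prod_i(\frac12)_{u_i}/(\frac{D+1}2)_n$.
Its maximum likelihood is
$$
\prod_i\Big(\frac{u_i}n\Big)^{u_i}=Q\,\kappa_D(n)\,\frac{\prod_i\psi(u_i)}{\psi(n)}\geq Q\,\kappa_D(n)\,2^{-\min(D,n-1)/2}.
$$
Here we used $\psi(u_i)\geq\psi(n)$ for one nonzero count, and $\psi(u_i)\geq2^{-1/2}$ for the other nonzero counts, of which there are at most $\min(D,n-1)$.
Summing over all strings completes the proof.
\end{proof}

Categorical prediction is the case $K=\Delta_D$, $L_t(w)=-\frac1\alpha\log w_{x_t}$ of Corollary~\ref{cor:expconcave}.
So no guarantee valid for all bodies of dimension $D$ can improve on that corollary by more than $\frac D{2\alpha}\log2$, for any $n$.

\subsection{Families of large order}

When $D$ is much larger than $n$, the KT mixture is not minimax even for $\Delta_D$: its regret is close to $\log(D^n/(2n-1)!!)$, whereas $R_n(\Delta_D)$ is close to $n\log(D/n)$~\cite{SW}.
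In this regime a different argument removes the gap in Theorem~\ref{thm:halfbit}.
It rests on the following change of density.

\begin{fact}[Lewis~\cite{Lewis}]\label{fact:lewis}
Every $r$-dimensional subspace of $L^1(\mu)$ has a basis $g_1,\ldots,g_r$ such that, with $G=(\sum_ig_i^2)^{1/2}$, we have $\int_{\{G>0\}}g_ig_j\,G^{-1}\dd\mu=\delta_{ij}$.
\end{fact}

\begin{theorem}[Minimax regret at large order]\label{thm:large}
For every mixture family $\calM$ of order $D$, every $n\geq1$, and $r=D+1$,
$$
R_n(\calM)\leq n\log\frac rn+\frac{2n^3}{r^{1/5}}\leq R_n(\Delta_D)+\frac{2n^3}{r^{1/5}} .
$$
\end{theorem}

\begin{proof}
The second inequality holds because each of the $r^n$ categorical strings has maximum likelihood at least $n^{-n}$.

For the first, apply Fact~\ref{fact:lewis} to the span of $\calM$, which has dimension $r$.
Discard the set $\{G=0\}$, on which all the densities vanish.
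Define
$$
\dd q\eqdef G\,\dd\mu,\qquad H(x,y)\eqdef\frac{\sum_ig_i(x)g_i(y)}{G(x)G(y)},\qquad h_\eta\eqdef\frac{m(\cdot;\eta)}G .
$$
Then $|H|\leq1$, and the orthogonality relations give
$$
q(\calX)=r,\qquad\int H(x,y)^2\,\dd q(y)=1,\qquad h_\eta(x)=\int H(x,y)h_\eta(y)\,\dd q(y).
$$
Since $h_\eta\,\dd q$ is a probability measure, the last identity shows that $0\leq h_\eta\leq1$.
For independent $X_1,\ldots,X_n$ with law $q/r$, we have
\begin{equation}\label{eq:lewisS}
\exp R_n(\calM)=r^n\,E\Big[\max_{\eta\in K}\prod_{j=1}^nh_\eta(X_j)\Big].
\end{equation}

Measure the overlap of two points by $\Lambda(x,x')\eqdef\int H(x,y)^2H(x',y)^2\,\dd q(y)$.
For each $x$ we have $E\,\Lambda(x,X_1)=1/r$.
Let $\delta\eqdef r^{-4/5}$, call an index $j$ {\em bad} if $\Lambda(X_i,X_j)>\delta$ for some $i<j$, and let $B\leq n-1$ be the number of bad indices.
By Markov's inequality, $j$ is bad with conditional probability at most $(j-1)/(r\delta)$ given $X_1,\ldots,X_{j-1}$.
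Hence
\begin{equation}\label{eq:bad}
E\big[(3n)^B\big]\leq\prod_{j=1}^n\Big(1+\frac{3n(j-1)}{r\delta}\Big)\leq\exp\Big(\frac{3n^3}{2r^{1/5}}\Big).
\end{equation}

Let $S$ be the set of the other $n-B$ indices.
Numbers $a_j\in[0,1]$ satisfy $\sum_ja_j\leq1+\sum_{i<j}\sqrt{a_ia_j}$, as one sees by pairing each term with the largest.
Apply this to $a_j=|H(X_j,y)|$ for $j\in S$, and integrate against $h_\eta\,\dd q$.
By Jensen's inequality and $h_\eta\leq1$, we get for every $\eta$
$$
\sum_{j\in S}h_\eta(X_j)\leq1+\sum_{i<j,\ i,j\in S}\Lambda(X_i,X_j)^{1/4}\leq1+\frac{n^2}{2r^{1/5}} .
$$
Now use the arithmetic--geometric mean inequality on $S$, and $h_\eta\leq1$ at the bad indices.
Since $(\frac n{n-B})^{n-B}\leq3^B$, this gives
$$
\max_{\eta\in K}\prod_{j=1}^nh_\eta(X_j)\leq\frac{\exp\big(n^3/(2r^{1/5})\big)}{(n-B)^{n-B}}\leq\frac{(3n)^B}{n^n}\exp\Big(\frac{n^3}{2r^{1/5}}\Big).
$$
Inserting this and~(\ref{eq:bad}) into~(\ref{eq:lewisS}) proves the first inequality.
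\end{proof}

\section{Summary and conclusion}

When the components of a family of $w$-mixtures are linearly dependent, its divergences need not be dominated by those of the categorical family of the same order.
The Krichevsky--Trofimov inequality of that categorical family still holds, unchanged, for every sample size, once the Dirichlet prior is replaced by the equilibrium prior.
Pyramids are the only bodies on which it is tight.
The resulting regret bound does not depend on the number of components, on the shape of the parameter body, or on a known horizon.

We have not proved the exact minimax inequality $R_n(\calM)\leq R_n(\Delta_D)$.
Theorem~\ref{thm:halfbit} gives it for $n=1$, and up to half a bit per dimension in general.
Theorem~\ref{thm:large} gives it up to an error tending to zero when $n=o(D^{1/15})$.
Whether it holds for all $n$ and $D$ is left open, as is the cost of computing posterior means under $\lambda_K$.

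\appendix

\section{Density matrices and the Bures prior}\label{sec:bures}

Let $K$ be the body of $d\times d$ complex density matrices, with $d\geq2$ and $D=d^2-1$.
Then $\calC$ is the positive semidefinite cone and $e$ is the trace.
For $\eta\succ0$ and a traceless Hermitian matrix $v$, let $L$ be the Hermitian solution of $L\eta+\eta L=2v$.
The matrix $z=L\eta L$ is admissible, because
$$
\eta+2\tau v+\tau^2z=(I+\tau L)\,\eta\,(I+\tau L).
$$
For the reverse bound we measure in an eigenbasis of $L$, as Braunstein and Caves do~\cite{BC}.
In that basis, with eigenvalues $l_i$, we have $v_{ii}=l_i\eta_{ii}$.
So~(\ref{eq:adm}) gives $z_{ii}\geq l_i^2\eta_{ii}$ for every admissible $z$.
Hence $\|v\|_{K,\eta}^2=\tr(\eta L^2)$, which is four times the Bures metric, and $\lambda_K$ is the normalized Bures volume.

As a check on the normalization, Fact~\ref{fact:mass} now gives the total Bures volume $2^{-D}\pi^{d^2/2}/\Gamma(d^2/2)$, the value computed by Sommers and \.Zyczkowski~\cite{SZ}.
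Inequality~(\ref{eq:KTn}) takes the following form.

\begin{corollary}[KT inequality for the Bures prior]
For all positive semidefinite $d\times d$ matrices $M_1,\ldots,M_n$,
$$
\max_{\eta\in K}\prod_{j=1}^n\tr(M_j\eta)\leq\prod_{j=0}^{n-1}\frac{d^2+2j}{1+2j}\ \int_K\prod_{j=1}^n\tr(M_j\eta)\,\dd\lambda_K(\eta).
$$
\end{corollary}

\end{document}
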